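\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\matches}{\mathcal{M}}
\newcommand{\matchings}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\FPM}{\mathrm{FPM}}
\newcommand{\tra}{\mathrm{tra}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\per}{\mathrm{per}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{A Short Proof of the Relative Strength of\\
Integer Programming Models for Round Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Round robin tournaments are commonly scheduled by integer programming. Van
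Doornmalen, Hojny, Lambers, and Spieksma compared the linear relaxations of
three formulations for this task. They showed that the traditional and the
permutation formulation are equivalent, and that the matching formulation is
stronger than both, except for four teams, where all three are equivalent. We
give a short, self-contained proof of this theorem. It rests on the
observation that any fractional round can be completed to a fractional
tournament. As a result, one cut in one round separates the formulations for
every even number of teams from six onwards, while a single cycle argument
yields all the equivalences.
\end{abstract}

\section{Introduction}

A league in which all teams must meet each other is often scheduled with an
integer programming solver, and the bounds available to the solver depend on
the model it is given. Rasmussen and Trick~\cite{RT} survey the area. The
usual model, with a variable for each match and round, has been studied by
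Trick~\cite{Trick}, who also considers odd-set constraints for the individual
rounds, and by Briskorn and Drexl~\cite{BD}. Van Doornmalen et
al.~\cite{DHLS} compare this traditional formulation with two exponentially
large ones, whose variables describe an entire round or the entire season of
a team. Their main theorem~\cite[Theorem~3.5]{DHLS} ranks the three linear
relaxations for every even number~$n\geq4$ of teams.

The proof in~\cite{DHLS} is the only one known to us; our numbering and
comparisons refer to the arXiv version. It consists of four separate
conversions between solutions of the relaxations, one of which invokes
Birkhoff's theorem and one of which is special to~$n=4$, together with
separating instances for the three cases~$n=6$, $n=8$, and~$n\geq10$. Each of
these instances spreads a union of cycles over two rounds.

In this paper, we reduce the theorem to one question about a graph: is every
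fractional perfect matching a convex combination of perfect matchings? The
step that we add to~\cite{DHLS} is Lemma~\ref{lem:complete}, which says that,
in the traditional relaxation, the rest of the tournament places no
restriction on a single round. It removes the cycle constructions and the
three cases. Moreover, we replace the four conversions by one description of
the relaxations in a common space, and we settle~$n=4$ by the same few lines
that prove Birkhoff's theorem. The only outside fact used in the proof is
that a bounded polyhedron is the convex hull of its vertices.

The remaining ingredients are known. Reading variables as convex multipliers
is the principle of Dantzig and Wolfe~\cite{DW}, see also
Geoffrion~\cite{Geo}. Its use for teams and rounds, and the parity obstruction
that makes the matching formulation stronger, appear in~\cite[Lemmata~3.2,
3.3, and~4.4]{DHLS}. Lemma~\ref{lem:cycle} is due to Birkhoff~\cite{Bir} and
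von Neumann~\cite{vN} for bipartite graphs, and the whole lemma is a special
case of a result of Balas~\cite{Bal}, see de Carvalho et
al.~\cite[Theorem~1.5]{CKWL}. We prove it by the textbook perturbation along
an even cycle.

Section~\ref{sec:models} recalls the problem and the three formulations.
Section~\ref{sec:strength} contains the complete proof. Two short supplements
follow: Section~\ref{sec:birkhoff} shows that the theorem in turn implies
Birkhoff's theorem, and Section~\ref{sec:kRR} treats tournaments in which
teams meet~$k$ times. Section~\ref{sec:conclusion} gives closing remarks.

\section{The problem and its formulations}
\label{sec:models}

Let~$n\geq4$ be even. We write~$T=\{1,\dots,n\}$ for the teams
and~$R=\{1,\dots,n-1\}$ for the rounds. The \emph{matches} are the edges of
the complete graph~$K_n=(T,\matches)$, and~$\matches_i$ consists of the
matches that contain team~$i$.

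\begin{problem}[SRR]
An instance of the \emph{single round robin} problem consists of~$n$ and a
cost vector~$c\in\mathbb{Z}^{\matches\times R}$, where playing match~$m$ in
round~$r$ costs~$c_{m,r}$. The task is to give each match a round, at minimum
total cost, so that each team has exactly one match in each round.
\end{problem}

We state the LP relaxations of the three formulations from~\cite{DHLS} and
denote their values by~$v_\tra(c)$, $v_\mat(c)$, and~$v_\per(c)$. The
formulations themselves additionally require all variables to be integral.

\subsection{The traditional formulation}

Variable~$x_{m,r}$ indicates that match~$m$ takes place in round~$r$:
\begin{align}
\min_{x\geq0}\ \sum_{m\in\matches}\sum_{r\in R}c_{m,r}x_{m,r}& \tag{T1}\\
\sum_{r\in R}x_{m,r}&=1, && m\in\matches, \tag{T2}\label{T2}\\
\sum_{m\in\matches_i}x_{m,r}&=1, && i\in T,\ r\in R. \tag{T3}\label{T3}
\end{align}

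\subsection{The matching formulation}

Let~$\matchings$ be the set of perfect matchings of~$K_n$. Variable~$y_{M,r}$
indicates that round~$r$ consists of the matches in~$M$:
\begin{align}
\min_{y\geq0}\ \sum_{r\in R}\sum_{M\in\matchings}
  \Big(\sum_{m\in M}c_{m,r}\Big)y_{M,r}& \tag{M1}\label{M1}\\
\sum_{M\in\matchings}y_{M,r}&=1, && r\in R, \tag{M2}\label{M2}\\
\sum_{r\in R}\ \sum_{M\in\matchings:\,m\in M}y_{M,r}&=1, && m\in\matches.
  \tag{M3}\label{M3}
\end{align}

\subsection{The permutation formulation}

Let~$\Pi^{-i}$ be the set of orderings~$\pi=(\pi_r)_{r\in R}$
of~$T\setminus\{i\}$. Variable~$z_{i,\pi}$ indicates that team~$i$ meets its
opponents in the order~$\pi$:
\begin{align}
\min_{z\geq0}\ \frac12\sum_{i\in T}\sum_{\pi\in\Pi^{-i}}
  \Big(\sum_{r\in R}c_{\{i,\pi_r\},r}\Big)z_{i,\pi}& \tag{P1}\label{P1}\\
\sum_{\pi\in\Pi^{-i}}z_{i,\pi}&=1, && i\in T, \tag{P2}\label{P2}\\
\sum_{\pi\in\Pi^{-i}:\,\pi_r=j}z_{i,\pi}
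  &=\sum_{\pi\in\Pi^{-j}:\,\pi_r=i}z_{j,\pi},
  && \{i,j\}\in\matches,\ r\in R. \tag{P3}\label{P3}
\end{align}

\section{Comparing the strength of the formulations}
\label{sec:strength}

We use the notions of strength from~\cite{DHLS}.

\begin{definition}
Fix~$n$. Two formulations are \emph{relaxation-equivalent} if their LP values
agree on all instances with~$n$ teams. One is \emph{stronger} than another if
its LP value is at least as large on all these instances, and larger on at
least one.
\end{definition}

Three lemmata lead to Theorem~\ref{th:main}. For a graph~$G$, let~$\PM(G)$ be
the convex hull of the incidence vectors~$\chi^M$ of its perfect
matchings~$M$. Let~$\FPM(G)$ be the polytope of \emph{fractional perfect
matchings}, that is, of non-negative edge weights that sum to~1 at every
node. Clearly, $\PM(G)\subseteq\FPM(G)$.

A vector~$x\in\R^{\matches\times R}$ can be read by rounds or by teams. For a
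round~$r$, the vector~$x^r=(x_{m,r})_{m\in\matches}$ weights the edges
of~$K_n$. For a team~$i$, the restriction~$x^{(i)}$ of~$x$
to~$\matches_i\times R$ weights the edges of the complete bipartite
graph~$B_i$ with sides~$\matches_i$ and~$R$. Grouping~\eqref{T2}
and~\eqref{T3} in these two ways, and writing~$\one$ for the all-ones vector,
we see that the feasible region of the traditional relaxation is
\begin{align*}
Q_\tra&=\{x:\ \textstyle\sum_r x^r=\one,\ x^r\in\FPM(K_n)\text{ for all }r\}
 =\{x:\ x^{(i)}\in\FPM(B_i)\text{ for all }i\}.
\end{align*}
The other two relaxations arise by writing~$\PM$ for~$\FPM$.

\begin{lemma}
\label{lem:common}
The values~$v_\mat(c)$ and~$v_\per(c)$ are the minima of~$c\cdot x$ over,
respectively,
\begin{align*}
Q_\mat&=\{x:\ \textstyle\sum_r x^r=\one,\ x^r\in\PM(K_n)\text{ for all }r\},\\
Q_\per&=\{x:\ x^{(i)}\in\PM(B_i)\text{ for all }i\}.
\end{align*}
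\end{lemma}

\begin{proof}
As~$y\geq0$ ranges over the solutions of~\eqref{M2}, the
vectors~$x^r=\sum_M y_{M,r}\chi^M$ range independently over~$\PM(K_n)$. In
these terms, \eqref{M3} reads~$\sum_r x^r=\one$, and the objective~\eqref{M1}
is~$\sum_r c^r\cdot x^r=c\cdot x$.

The perfect matchings of~$B_i$ are the sets~$\{(\{i,\pi_r\},r):r\in R\}$
with~$\pi\in\Pi^{-i}$; call their incidence vectors~$\chi^{i,\pi}$.
As~$z\geq0$ ranges over the solutions of~\eqref{P2}, the
vectors~$\sum_\pi z_{i,\pi}\chi^{i,\pi}$ range independently over the
polytopes~$\PM(B_i)$. Constraints~\eqref{P3} say that these vectors agree on
their common coordinates, that is, that they are the restrictions~$x^{(i)}$
of one vector~$x$. The objective~\eqref{P1} is
then~$\frac12\sum_i c^{(i)}\cdot x^{(i)}=c\cdot x$, since each match has two
teams.
\end{proof}

The next lemma accounts for all the equivalences.

\begin{lemma}
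\label{lem:cycle}
If~$G$ is bipartite or~$G=K_4$, then~$\FPM(G)=\PM(G)$.
\end{lemma}

\begin{proof}
The integral points of~$\FPM(G)$ are the vectors~$\chi^M$, so it suffices to
show that a non-integral point~$f\in\FPM(G)$ is not a vertex. Call an
edge~$e$ fractional if~$0<f_e<1$. No node meets exactly one fractional edge,
so the fractional edges contain a cycle.

We can take this cycle to be even. Indeed, an odd one is a triangle~$uvw$
in~$K_4$. The three edges at the fourth node~$t$ all touch this triangle, so
none has weight~1. Hence two of them, say~$tu$ and~$tw$, are fractional, and
we use the cycle~$tuvw$ instead.

Adding~$\varepsilon$ and~$-\varepsilon$ alternately along the even cycle
keeps~$f$ in~$\FPM(G)$ for all small~$\varepsilon$ of either sign. Thus~$f$
is not a vertex.
\end{proof}

The last lemma allows us to separate the formulations within a single round:
whatever that round leaves unplayed can be spread evenly over the others.

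\begin{lemma}
\label{lem:complete}
For every~$f\in\FPM(K_n)$, there is an~$x\in Q_\tra$ with~$x^1=f$.
\end{lemma}

\begin{proof}
The vector~$\one-f$ is non-negative and sums to~$n-2$ at every node.
Hence~$(\one-f)/(n-2)$ lies in~$\FPM(K_n)$. Taking it as~$x^r$ in each of
the~$n-2$ rounds~$r\neq1$ gives~$\sum_r x^r=\one$.
\end{proof}

\begin{theorem}[van Doornmalen et al.~\cite{DHLS}]
\label{th:main}
Let~$n\geq4$ be even. The traditional and the permutation formulation are
relaxation-equivalent. The matching formulation is relaxation-equivalent to
both if~$n=4$, and stronger than both if~$n\geq6$.
\end{theorem}

\begin{proof}
We have~$Q_\mat\subseteq Q_\tra$. Lemma~\ref{lem:cycle} gives equality
for~$n=4$, and it gives~$Q_\per=Q_\tra$ for all~$n$. By
Lemma~\ref{lem:common}, it only remains to find, for each~$n\geq6$, costs~$c$
with~$v_\tra(c)<v_\mat(c)$.

Split the teams into two groups of sizes~3 and~$n-3$. Let a match between the
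groups cost~1 in round~1, and let all other costs be~0. The groups have odd
size, so every perfect matching contains a match between them,
and~$v_\mat(c)\geq1$. On the other hand, give weight~$\frac12$ to the matches
within the first group, $\frac1{n-4}$ to those within the second, and~0 to
the rest. This is a fractional perfect matching. By Lemma~\ref{lem:complete},
it is round~1 of a point of~$Q_\tra$, and this point has cost~0.
\end{proof}

\section{The role of Birkhoff's theorem}
\label{sec:birkhoff}

Birkhoff's theorem states that every doubly stochastic matrix is a convex
combination of permutation matrices; it is Lemma~\ref{lem:cycle} for balanced
complete bipartite graphs. One may ask whether something weaker would suffice
for Theorem~\ref{th:main}. The following counterpart of
Lemma~\ref{lem:complete} for teams shows that it would not.

\begin{proposition}
For every~$f\in\FPM(B_n)$, there is an~$x\in Q_\tra$ with~$x^{(n)}=f$.
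Consequently, the relaxation-equivalence of the traditional and the
permutation formulation for~$n$ teams implies Birkhoff's theorem for matrices
of order~$n-1$.
\end{proposition}

\begin{proof}
Abbreviate~$f_{\{i,n\},r}$ by~$f_{i,r}$, so that~$(f_{i,r})$ is an arbitrary
doubly stochastic matrix of order~$n-1$. For distinct~$i,j<n$, put
\[
x_{\{i,n\},r}=f_{i,r},\qquad
x_{\{i,j\},r}=\frac{1-f_{i,r}-f_{j,r}}{n-3}\geq0.
\]
Summing over the~$n-1$ rounds gives~\eqref{T2}. Constraints~\eqref{T3} hold
for team~$n$ by assumption, and for a team~$i<n$ because
\[
\sum_{j\neq i,n}x_{\{i,j\},r}
=\frac{(n-2)(1-f_{i,r})-(1-f_{i,r})}{n-3}=1-f_{i,r}.
\]
If~$f$ were outside the rational polytope~$\PM(B_n)$, some integral
vector~$a$ would satisfy~$a\cdot f<a\cdot g$ for all~$g\in\PM(B_n)$. With
costs~$a$ on~$\matches_n\times R$ and~0 elsewhere, Lemma~\ref{lem:common}
would give~$v_\tra(c)\leq a\cdot f<v_\per(c)$.
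\end{proof}

\section{An extension: teams that meet $k$ times}
\label{sec:kRR}

In a $k$-round robin tournament, each pair of teams meets~$k$ times
and~$R=\{1,\dots,k(n-1)\}$. The right-hand sides of~\eqref{T2} and~\eqref{M3}
become~$k$, and~$\Pi^{-i}$ consists of the lists that contain each opponent
of~$i$ exactly~$k$ times. We impose no phases and no home-away requirements.
The following is stated without proof in~\cite[Section~5]{DHLS}.

\begin{proposition}
Theorem~\ref{th:main} holds for $k$-round robin tournaments, for
every~$k\geq1$.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:common} applies with~$k\one$ in place of~$\one$,
and with the convex hull~$L_i$ of the vectors~$\chi^{i,\pi}$ in place
of~$\PM(B_i)$. Lemma~\ref{lem:complete} holds
with~$x^r=(k\one-f)/(k(n-1)-1)$ for~$r\neq1$. The comparison of the matching
and the traditional formulation is therefore unchanged.

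The traditional relaxation now requires each~$x^{(i)}$ to be non-negative,
with sum~$k$ at each node of~$\matches_i$ and sum~1 at each node of~$R$. All
points of~$L_i$ have this property. Conversely, given such a vector, split
each node of~$\matches_i$ into~$k$ copies that share its edge weights
equally. By Lemma~\ref{lem:cycle}, the result is a convex combination of
perfect matchings. Merging the copies turns each of these into a
vector~$\chi^{i,\pi}$, so the given vector lies in~$L_i$.
Hence~$Q_\per=Q_\tra$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The matching and the permutation formulation arise from the traditional one
by replacing fractional perfect matchings with convex combinations of perfect
matchings, per round and per team, respectively. On bipartite graphs and
on~$K_4$, this changes nothing. On~$K_n$ with~$n\geq6$, it forbids a round in
which two odd groups of teams play only among themselves. Since every
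fractional round extends to a fractional tournament, this difference within
one round is already visible in the LP value.

\end{document}
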